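# The Limit of Momentum under Cyclic Participation Is a Stretched Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum is often used in federated learning to damp the differences between clients. Zaccone, Karimireddy and Masone showed that, under cyclic participation, heavy-ball momentum with constant or polynomial step-sizes retains an error of order at least $G^2/(\mu T^2)$, where $G$ bounds the heterogeneity. We determine the limit over all schedules. We consider every linear method with a fixed number of buffers, arbitrary time-varying coefficients and one gradient per round. The period is only known to lie in $(N/2,N]$; without some uncertainty, heterogeneity can be cancelled exactly. For large $N$ and an explicit range of horizons, the optimal error with two or more buffers is
$$\frac{G^2}{\mu}\exp\Big(-\tilde\Theta\Big(\sqrt{T/(N\sqrt\kappa)}\Big)\Big),$$
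where $\kappa$ is the condition number. Under a mild stability condition, we find the round complexity at high accuracy up to a constant factor, for every $N$ and arbitrarily large $G$. A second gradient evaluation per round breaks the barrier.

## I. Introduction

A federated server hears from only some of its clients in each round. When their data differ, successive updates pull the model in different directions. Methods such as FedAvgM [2] and FedCM [3] use momentum to average these directions over time. Under full participation, momentum removes the need for a heterogeneity bound [4].

Zaccone, Karimireddy and Masone [1] showed that this fails under cyclic participation. Their theorems treat two scalar quadratic clients, one local step, a constant momentum factor, and constant or polynomially decreasing step-sizes. The best resulting error is $\Theta(G^2/(\mu T^2))$. They point to Generalized Heavy-Ball Momentum (GHBM) [5], whose lag is matched to the period, as a way around the bound.

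Their example cannot give a lower bound for general schedules. On their functions $\frac\mu2\theta^2\pm G\theta$, two plain gradient steps of sizes $1/\mu$ and $1/(2\mu)$ reach the optimum. More generally, a buffer that averages exactly one period at a fixed model returns the global gradient. Both devices need the exact period. This leads to our question: *how well can momentum suppress heterogeneity, with any schedule, if the period is only known within a factor of two?*

It can do much better than any power of $T$. However, it cannot converge linearly in the number of cycles, uniformly in the period.

**Contributions.** Let $D$ bound the initial distance to the optimum, let $\varepsilon$ be the target error, and put
$$\ell_D=\log\frac{\mu D^2}{\varepsilon},\qquad \ell_G=\log\frac{G^2}{\mu\varepsilon}.$$
At high accuracy, we prove the following.

- Two buffers reach error $\varepsilon$ in $O(N\sqrt\kappa\,\ell_D\min\{\ell_G,N\})$ rounds. One buffer does so with $\kappa$ in place of $\sqrt\kappa$.
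- For any fixed number $m$ of buffers, the two-buffer bound cannot be improved by methods that stay reasonably close to the optimum when started there.
- With no condition on the schedule, the same lower bound holds up to a factor $\log\ell_G$, provided $\ell_G\le N^{1/(m+4)}$.
- With two gradients per round, the product $\ell_D\ell_G$ becomes essentially a sum. No linear method removes the dependence on $G$ in $o(N^2)$ rounds, whatever its memory and local steps.

## II. Related Works

Lower bounds for incremental gradient descent with a constant step-size are quadratic in the inverse number of epochs when that number is large [6], [7]. Cho et al. [8] prove upper bounds of this order for cyclic FedAvg. Shaw and Whalley [9] show that momentum improves the polynomial order of the bias under reshuffled and symmetric batching.

Our methods are oblivious linear methods in the sense of Arjevani and Shamir [10]. The closest lower bound we know that covers arbitrary schedules is due to Woodworth and Srebro [11]. It has order $n\sqrt\kappa\log(1/\varepsilon)$ for deterministic methods on $n$ components. Ours is larger by an unbounded factor that measures heterogeneity. Arjevani [12] proves an $\Omega(n^2)$ bound for randomly sampled components with hidden identities. Van Scoy and Bianchin [13] bound the rate of tracking time-varying quadratics with a known signal model.

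We borrow the state-space viewpoint from [1] and the chain function from Nesterov [14]. Dead zones in the chain, and the assignment of each link to the clients not yet queried, come from [11]. Our windows are classical cascaded moving averages [15], and the analysis of inexact acceleration is standard [16]. The new step is to make progress along the chain conditional on cancelling heterogeneity, and to show that a small state cannot do this frequently for many periods.

## III. The Cost of Heterogeneity for Momentum

We view each iterate as a linear filter applied to past inputs. A method must produce many independent filters that reject the client cycle. With few buffers, it can produce only a few of them in any short time interval.

### A. Preliminaries

**Notation.** We write $[T]=\{1,\dots,T\}$. The symbols $c,C$ denote positive universal constants that may change between occurrences. For a finitely supported real sequence $w$, define
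$$\hat w(\omega)=\sum_s w(s)e^{2\pi\mathrm i s\omega},\qquad \lambda_n(w)=\max_{1\le a<n}|\hat w(a/n)|.$$
We call $\lambda_n(w)$ the *leakage* of $w$ at period $n$.

**Setting.** The objective is $f=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$, with $d$ arbitrary. Each $f_i$ represents a client, or a group that participates together. The minimizer is $\theta^*$, and the error is $\Delta(\theta)=f(\theta)-f(\theta^*)$. We choose coordinates so that $\theta^0=0$.

**Methods with momentum.** An *$m$-buffer method* has a state $\mathbf z[t]=(\theta^t,v_1^t,\dots,v_m^t)$ of $m+1$ vectors, with
$$\mathbf z[t]=\mathbf A[t]\mathbf z[t-1]+\mathbf B[t]\nabla f_{i_t}(\theta^{t-1}),\qquad \mathbf z[0]=0. \tag{1}$$
Here $\mathbf A[t]\in\mathbb R^{(m+1)\times(m+1)}$ and $\mathbf B[t]\in\mathbb R^{m+1}$ are arbitrary and deterministic. They may depend on $T,N,\mu,L,G,D,\varepsilon$, but not on the instance. We impose no sign, size or regularity condition.

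The recursion analyzed in [1] is a one-buffer method. So is the moving-average form of classical momentum,
$$v^t=\beta_tv^{t-1}+(1-\beta_t)\nabla f_{i_t}(\theta^{t-1}),\qquad \theta^t=\theta^{t-1}-\eta_tv^t. \tag{2}$$
The two forms agree when their parameters are constant. Model (1) also covers Nesterov momentum, multiple moving averages, scheduled restarts and weighted averaging of iterates.

### B. Assumptions

We use the assumptions of [1], together with smoothness and a bound on the initial distance.

**Assumption III.1 (Strong convexity and smoothness).** Each $f_i$ is $\mu$-strongly convex and $L$-smooth, where $\kappa=L/\mu\ge32$. Also, $\|\theta^*\|\le D$.

**Assumption III.2 (Bounded gradient dissimilarity).** For all $\theta$, $\frac1n\sum_i\|\nabla f_i(\theta)-\nabla f(\theta)\|\le G$.

**Assumption III.3 (Cyclic participation).** The client in round $t$ is $i_t\equiv t\pmod n$. The period belongs to $\mathcal N=\{n\in\mathbb Z:N/2<n\le N\}$, for a given integer $N\ge2$.

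An *instance* consists of a period and functions satisfying these assumptions. A method is *$\varepsilon$-accurate at time $T$* if $\Delta(\theta^T)\le\varepsilon$ on every instance.

Put $M=m+2$. The main lower bounds concern the high-accuracy regime
$$C_\star M^2\log(N\kappa)\le\ell_D\le\ell_G, \tag{H}$$
where $C_\star$ is a sufficiently large universal constant. The second inequality means $G\ge\mu D$.

### C. Learning Problem Construction

Define the input $u_t=2\mu\theta^{t-1}-\nabla f_{i_t}(\theta^{t-1})$.

**Lemma III.4 (Filters of a method).** For an $m$-buffer method there are real sequences $w_t$, supported on $[t-1]$ and independent of the instance, such that
$$\theta^{t-1}=\frac1\mu\sum_{s<t}w_t(s)u_s. \tag{3}$$
For any $t_1<\dots<t_M$, there is $\mathbf c\in\mathbb R^M$ with $\|\mathbf c\|_1=1$ such that $\sum_lc_lw_{t_l}$ is supported in $[t_1,t_M)$.

*Proof.* Substituting the definition of $u_t$ in (1) gives a linear system driven by $u_t$. Unrolling it gives (3). Inputs before round $t_1$ act on later states only through the $m+1$ entries of $\mathbf z[t_1-1]$. Hence the restrictions of the $m+2$ sequences $w_{t_l}$ to $s<t_1$ are linearly dependent. ∎

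**Lemma III.5 (Accuracy requires many independent filters).** Assume (H), and put $Q=\lfloor\sqrt\kappa\,\ell_D/(1000M^2)\rfloor$. Suppose an $m$-buffer method is $\varepsilon$-accurate at a time $T\le N\sqrt\kappa\,\ell_D\ell_G$. Then, for every $n\in\mathcal N$, there are sets $\mathcal A_1,\dots,\mathcal A_{MQ}\subset[T]$, each entirely before the next, such that:

1. $|\mathcal A_j|\ge N/6$.
2. $\lambda_n(w_t)\le e^{-\ell_G/4}$ for all $t\in\mathcal A_j$.
3. If $t_1<\dots<t_M$ are taken one each from $M$ consecutive sets, then $\|\sum_lc_lw_{t_l}\|_1\ge e^{-\ell_G/40}\|\mathbf c\|_1$ for all $\mathbf c\in\mathbb R^M$.

*Proof sketch.* Split the model as $\theta=(x,y)$. The block $y$ carries heterogeneous quadratics, so its size controls the leakage. The block $x$ carries a chain that is switched off unless $y$ is small. Each link is revealed only after half of the clients have been queried with the chain switched on. Queries at successive links form a triangular matrix. The Appendix gives the full proof. ∎

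### D. Convergence of Steady Methods

Call a method *steady* if, on every instance with $\theta^*=\theta^0$,
$$\Delta(\theta^t)\le\sqrt{\varepsilon\cdot G^2/\mu}\qquad\text{for all }t\le T.$$
This allows transient errors far above the target. The threshold is the geometric mean of $\varepsilon$ and the scale $G^2/\mu$ of the error caused by fitting a single client.

**Theorem III.6 (Upper bound).** Let $\log\kappa\le\ell_D\le\ell_G$. There is a steady two-buffer method that is $\varepsilon$-accurate at a time
$$T\le CN\sqrt\kappa\,\ell_D\min\{\ell_G,N\}.$$
The same holds with $\kappa$ in place of $\sqrt\kappa$ for (2), with suitable $\beta_t\in[0,1)$ and $\eta_t\in\{0,1/L\}$.

**Theorem III.7 (Matching lower bound).** Assume (H). Every steady $m$-buffer method that is $\varepsilon$-accurate at time $T$ satisfies
$$T\ge \frac{c}{M^2}\,N\sqrt\kappa\,\ell_D\min\{\ell_G,N\}.$$

*Proof sketch.* For the upper bound, the model is held fixed while a buffer averages over a tapered window of length $O(N\min\{\ell_G,N\})$. For the lower bound, Lemma III.4 combines $M$ filters from Lemma III.5 into one with short support. Steadiness makes its leakage small at every period. An interpolation inequality then bounds the length of its support from below. Both proofs are in the Appendix. ∎

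With a known period, accelerated gradient descent takes $O(N\sqrt\kappa\,\ell_D)$ rounds. For steady methods with fixed $m\ge2$, heterogeneity multiplies this cost by $\Theta(\min\{\ell_G,N\})$. In particular, a guarantee independent of $G$ costs $\Theta(N^2\sqrt\kappa\,\ell_D)$ rounds.

### E. Convergence under Arbitrary Schedules

A schedule with large early steps need not be steady. Its intermediate iterates could also be accurate for different periods at different times. The next theorem constrains only the final iterate.

**Theorem III.8 (Lower bound for all schedules).** Assume (H). Every $m$-buffer method that is $\varepsilon$-accurate at time $T$ satisfies
$$T\ge\frac{c}{M^2}\,N\sqrt\kappa\,\ell_D\,\min\Big\{\frac{\ell_G}{M\log\ell_G},\ N^{1/(m+4)}\Big\}.$$

*Proof sketch.* The sets in Lemma III.5 depend on $n$, but they are large. Double counting gives one tuple of nearby rounds that serves many periods. We apply the interpolation argument to those periods. The Appendix gives the full proof. ∎

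**Corollary III.9 (Optimal rate).** Fix $m\ge2$, let $D=G/\mu$, and put $R=T/(N\sqrt\kappa)$. Let $\mathcal E_m(T)$ be the infimum, over $m$-buffer methods, of the worst-case value of $\Delta(\theta^T)$. There is a constant $C_m$ such that, whenever $C_m\log^2(N\kappa)\le R\le N^{2/(m+4)}$,
$$\frac{G^2}{\mu}e^{-C_m\sqrt{R\log R}}\ \le\ \mathcal E_m(T)\ \le\ \frac{G^2}{\mu}e^{-c\sqrt R}.$$
For $m=1$ the same holds with constants depending on $\kappa$.

**Schedules and buffers.** The polynomial rate in [1] is a feature of the schedules studied there. Over all schedules, the best rate in the number of cycles that is uniform in $N$ is a stretched exponential with exponent $1/2$. One buffer attains this exponent, and no fixed number of buffers improves it.

**Range of horizons.** Some upper limit on $R$ is necessary. For fixed $N$ and very large $T$, Theorem III.6 gives linear convergence on the time scale $N^2\sqrt\kappa$.

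### F. Circumventing the Lower Bounds

We now allow more work per round. A *general linear method* may evaluate any finite number of gradients of $f_{i_t}$ in round $t$. Each evaluation point, and the output $\theta^T$, is a linear combination of earlier gradients with scalar coefficients independent of the instance. This includes FedAvgM and FedCM with any number of local steps, and GHBM with any lag chosen without knowing $n$.

**Theorem III.10 (Two gradients per round).** Let $\log\kappa\le\ell_D\le\ell_G$. A general linear method with two gradients per round and $O(\log(\kappa\ell_D))$ stored vectors is $\varepsilon$-accurate at a time
$$T\le CN\big(\ell_G+\kappa\ell_D\log(\kappa\ell_D)\big).$$

The method uses nested variance reduction [17], with reference points arranged in a binary indexed tree [18].

The gain does not come from memory alone. Fix $\kappa$, and take $\ell_D=\ell_G=\ell$ and $N=\lceil\exp(\log^3\ell)\rceil$. Theorem III.10 gives $O(N\ell\log\ell)$ rounds. With $O(\log\ell)$ buffers but one gradient per round, Theorem III.8 requires $\Omega(N\ell^2/\log^4\ell)$.

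Some dependence on $G$ remains even in this larger class, already on scalar quadratics like those of [1].

**Theorem III.11 (Any memory and local steps).** Let $1\le K=\lceil T/N\rceil\le N/2400$. For every general linear method there is an instance $f_i(\theta)=\frac\mu2\theta^2-b_i\theta$ on $\mathbb R$ with
$$\Delta(\theta^T)\ge\frac18\min\Big\{\mu D^2,\ \frac{G^2}{\mu}e^{-CK}\Big\}.$$

## IV. Conclusions

When the period is uncertain, heterogeneity multiplies the round complexity of momentum by essentially $\log(G^2/(\mu\varepsilon))$, until this factor saturates. For steady methods with a fixed number of at least two buffers, our bounds match up to constants. For unrestricted schedules, we have not removed the factor $\log\ell_G$, and we have no matching bound once $\ell_G$ is much larger than $N^{1/(m+4)}$. Random or data-dependent coefficients and persistent client states are outside our model.

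## References

[1] R. Zaccone, S. P. Karimireddy, C. Masone. On the limits of momentum in decentralized and federated optimization. arXiv:2511.20168, 2025.

[2] T.-M. H. Hsu, H. Qi, M. Brown. Measuring the effects of non-identical data distribution for federated visual classification. arXiv:1909.06335, 2019.

[3] J. Xu, S. Wang, L. Wang, A. C.-C. Yao. FedCM: Federated learning with client-level momentum. arXiv:2106.10874, 2021.

[4] Z. Cheng, X. Huang, P. Wu, K. Yuan. Momentum benefits non-iid federated learning simply and provably. ICLR, 2024.

[5] R. Zaccone, S. P. Karimireddy, C. Masone, M. Ciccone. Communication-efficient heterogeneous federated learning with generalized heavy-ball momentum. TMLR, 2025.

[6] I. Safran, O. Shamir. How good is SGD with random shuffling? COLT, 2020.

[7] Y. Kim, J. Cha, C. Yun. Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems. ICML, 2025.

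[8] Y. J. Cho et al. On the convergence of federated averaging with cyclic client participation. ICML, 2023.

[9] L. Shaw, P. A. Whalley. Randomised splitting methods and stochastic gradient descent. arXiv:2504.04274, 2025.

[10] Y. Arjevani, O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. ICML, 2016.

[11] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[12] Y. Arjevani. Limitations on variance-reduction and acceleration schemes for finite sum optimization. arXiv:1706.01686, 2017.

[13] B. Van Scoy, G. Bianchin. Temporal variabilities limit convergence rates in gradient-based online optimization. arXiv:2510.12512, 2025.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[15] E. Hogenauer. An economical class of digital filters for decimation and interpolation. IEEE Trans. Acoust., Speech, Signal Process., 1981.

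[16] M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. NeurIPS, 2011.

[17] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[18] P. Fenwick. A new data structure for cumulative frequency tables. Software: Practice and Experience, 1994.

[19] A. Zygmund. *Trigonometric Series*, Vol. II, Ch. X. Cambridge University Press.

[20] G. H. Hardy, E. M. Wright. *An Introduction to the Theory of Numbers*, Ch. III. Oxford University Press.

## Appendix: Deferred Proofs

### A. Auxiliary Lemmas

We use two classical facts.

- **Bernstein's inequality** [19]. A 1-periodic trigonometric polynomial $g$ of degree at most $B$ satisfies $\|g'\|_\infty\le2\pi B\|g\|_\infty$.
- **Farey neighbors** [20]. Among reduced fractions with denominator at most $N$, two consecutive ones with denominators $u,v$ are at distance $1/(uv)$, and $u+v>N$.

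**Lemma A.1 (Short filters leak).** Let $K\ge1$ be an integer and $q=600K$. Let $r$ be a real sequence supported on at most $KN$ consecutive integers.

(a) If $K\le N/2400$, then $\|\hat r\|_\infty\le e^{CK}\max_{n\in\mathcal N}\lambda_n(r)$.

(b) If $\mathcal P\subset\mathcal N$ and $|\mathcal P|\ge pN\ge2q^2$, then $\|\hat r\|_\infty\le(2K/p)^{CK}\max_{n\in\mathcal P}\lambda_n(r)$.

*Proof.* Shifting $r$ does not change $|\hat r|$, so assume $\hat r$ has degree at most $KN$. Let $\Omega=\|\hat r\|_\infty=|\hat r(\omega_0)|$. Choose $\phi$ so that $g=\operatorname{Re}(e^{\mathrm i\phi}\hat r)$ has $g(\omega_0)=\Omega$. In both cases $N\ge32$. Hence one of the two open intervals of length $16/N$ with endpoint $\omega_0$ contains no integer. Call it $I$.

Suppose $I$ contains $q$ points, at mutual distance at least $\sigma$, at which $|\hat r|\le\delta$. Interpolate $g$ at these points by an algebraic polynomial of degree $q-1$. By Bernstein's inequality, the remainder at $\omega_0$ is at most
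$$\Omega\,\frac{(2\pi KN)^q(16/N)^q}{q!}\le\Omega\Big(\frac{32\pi e}{600}\Big)^q\le\frac\Omega2.$$
With the points in increasing order, the $j$-th Lagrange basis polynomial has modulus at most $(16/(N\sigma))^{q-1}/((j-1)!(q-j)!)$ at $\omega_0$. Summing over $j$ gives
$$\Omega\le2\delta\,\frac{(32/(N\sigma))^{q-1}}{(q-1)!}\le2\delta\Big(\frac{32e}{N\sigma(q-1)}\Big)^{q-1}. \tag{4}$$
It remains to find the points.

*Part (a).* Consider the reduced fractions with denominator at most $N$. Each gap between neighbors has length at most $1/N$, since $uv\ge u+v-1\ge N$. Call a fraction *simple* if its denominator $u$ is at most $N/8$. Its two adjacent gaps have total length at most $4/(Nu)$, whereas the next simple fraction is at distance at least $8/(Nu)$.

Thus the gaps adjacent to the simple fractions in $I$, excluding the last such fraction, have total length at most $|I|/2$. The last one accounts for at most $2/N$, and so do the two gaps at the ends of $I$. The remaining gaps cover length at least $4/N$, and each has length at most $16/N^2$. Therefore $I$ contains at least $N/4$ fractions.

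These fractions are $N^{-2}$-separated. Taking every $\lfloor N/(4q)\rfloor$-th one gives $q$ points with $\sigma=1/(8qN)$. Each is a non-integer that can be written as $a/n$ with $n\in\mathcal N$, by doubling its numerator and denominator as needed. Now (4) gives (a).

*Part (b).* For each $n\in\mathcal P$, the interval $I$ contains two consecutive multiples of $1/n$. Take a maximal $\sigma$-separated subset of all these points, with $\sigma=p/(8q^2N)$. Suppose it has fewer than $q$ elements. Then every $1/n$, $n\in\mathcal P$, lies within $2\sigma$ of one of fewer than $q^2$ differences of selected points. The numbers $1/n$ are $N^{-2}$-separated, so
$$|\mathcal P|<q^2(4\sigma N^2+1)=pN/2+q^2\le pN.$$
This is a contradiction. Hence $q$ points exist, and (4) gives (b). ∎

**Lemma A.2 (Averaging windows).** For each integer $H\ge1$ there are positive weights $\pi(0),\dots,\pi(W-1)$ summing to one, with $W\le N\min\{H+1,N\}$, that have the following property. For all $n\le N$, all $t$, and all vectors $v_1,\dots,v_n$ with mean $\bar v$,
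$$\Big\|\sum_s\pi(s)v_{i_{t+s}}-\bar v\Big\|\le2^{-H}\,\frac1n\sum_i\|v_i-\bar v\|.$$
We call $\pi$ a window of order $H$.

*Proof.* It suffices that each residue class modulo $n$ has mass within $2^{-H}/n$ of $1/n$. Let $U_j$ be uniform on $\{0,\dots,j-1\}$.

Modulo $n$, the masses of $U_N$ lie in $[1/(2n),2/n]$. So this law is an equal mixture of the uniform law and another law. Its $H$-fold convolution is then a mixture giving weight $1-2^{-H}$ to the uniform law. After one more convolution, the other component has masses in $[0,2/n]$. Thus $U_N^{*(H+1)}$ works, and its length is at most $(H+1)N$.

The law $U_2*\dots*U_N$ is exactly uniform modulo every $n\le N$ and has length at most $N^2$. Use the shorter of the two. ∎

### B. Proofs of Main Theorems

In the proofs of Lemma III.5 and Theorems III.7 and III.8, we normalize $\mu=1$ and $\varepsilon=1/4$. This is done by replacing $f_i(\theta)$ with $f_i(s\theta)/(\mu s^2)$, where $s^2=4\varepsilon/\mu$, and $\mathbf B[t]$ with $\mu\mathbf B[t]$. The filters, steadiness, $\kappa$, $\ell_D$ and $\ell_G$ are unchanged. Then $D=\frac12e^{\ell_D/2}$ and $G=\frac12e^{\ell_G/2}$.

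#### 1) Proof of Lemma III.5

Fix $n\in\mathcal N$. Put $k=MQ+1$ and $\alpha=\sqrt{32/\kappa}\le1$.

**The chain.** Define numbers backwards by
$$x_k^*=1,\qquad x_{j-1}^*=x_j^*+1+\alpha^2S_j,\qquad S_j=\sum_{l=j}^kx_l^*,$$
and put $X=x_0^*>1$. The quantities $V_j=x_j^*+\alpha S_j$ satisfy $V_k\le2$ and
$$V_{j-1}=(1+\alpha)(x_j^*+1)+(1+\alpha+\alpha^2)\alpha S_j\le e^{2\alpha}(V_j+1).$$
Hence $X\le(k+2)e^{2\alpha k}$.

Let $\psi$ be the convex function that vanishes on $(-\infty,1]$ and has $\psi'(v)=\min\{v-1,X\}$ for $v\ge1$. For $x\in\mathbb R^k$, with the convention $x_0=X$, set
$$\Phi_i(x)=\frac\kappa{16}\sum_{j=0}^{k-1}\sigma_{ij}\,\psi(x_j-x_{j+1}).$$
We call the $j$-th summand *link $j$*. For each $j$, the weight $\sigma_{ij}$ will be zero for $\lfloor n/2\rfloor$ clients and $n/\lceil n/2\rceil\le2$ for the others. Its average over clients is one.

For every such choice, $0\preceq\nabla^2\Phi_i\preceq(\kappa/2)I$ almost everywhere. With $\Gamma=\kappa kX$, we also have $\|\nabla\Phi_i\|\le\Gamma$ and $0\le\Phi_i(x)\le\Gamma(X+\|x\|)$.

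**The switch.** Put $\rho=C_0\Gamma$, with a large universal constant $C_0$. In $\mathbb R^n$, define
$$b_i=\frac G2\Big(e_i-\frac{\mathbf 1}{n}\Big),\qquad y^{(t)}=\sum_{s<t}w_t(s)b_{i_s}.$$
Choose $\nu\in[T+1]$ so that none of the $T$ numbers $\|y^{(t)}\|$, $t\in[T]$, lies in $(\nu\rho,(\nu+1)\rho)$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. Define
$$\chi(x,y)=\zeta(\|x\|/\rho-1)\,\zeta(\|y\|/\rho-\nu),$$
$$f_i(x,y)=\|x\|^2+\|y\|^2-\langle b_i,y\rangle+\chi(x,y)\Phi_i(x). \tag{5}$$

**Sizes.** We have $2\alpha k\le2+\ell_D/(80M)$. Therefore
$$M\log(3\rho)\le\ell_D/80+CM\log(\kappa\ell_D).$$
By (H), $M\log\kappa\le\ell_D/C_\star$ and $M\log\ell_D\le M\sqrt{\ell_D}\le\ell_D/\sqrt{C_\star}$. Also $T\le N\sqrt\kappa\,\ell_G^2$. For large $C_\star$, it follows that
$$(3\rho)^M\le e^{\ell_D/40},\qquad4\rho\le D\le G,\qquad4\sqrt N(T+1)\le e^{\ell_G/40}. \tag{6}$$

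**The assumptions hold.** The switch satisfies $\|\nabla\chi\|\le C/\rho$ and $\|\nabla^2\chi\|\le C/\rho^2$, uniformly in $\nu$ and the dimensions. On its support, $\|x\|\le2\rho$ and $\Phi_i\le3\Gamma\rho$. For large $C_0$, the product rule gives
$$\|\nabla(\chi\Phi_i)\|\le C\Gamma\le\rho,\qquad\|\nabla^2(\chi\Phi_i)-\chi\nabla^2\Phi_i\|\le C\Gamma/\rho\le1, \tag{7}$$
the latter almost everywhere.

Thus $\nabla f_i$ is Lipschitz, with $I\preceq\nabla^2f_i\preceq(3+\kappa/2)I\preceq\kappa I$ almost everywhere. So $f_i$ is 1-strongly convex and $\kappa$-smooth. Since $\sum_ib_i=0$, we have $\|\nabla f_i-\nabla f\|\le G/2+2\rho\le G$ everywhere.

Let $x^*=(x_1^*,\dots,x_k^*)$. Then $\|x^*\|\le\sqrt kX<\rho\le D$, so $\chi=1$ near $(x^*,0)$. By construction, $\frac\kappa{16}\psi'(x_{j-1}^*-x_j^*)=2S_j$. With $S_{k+1}=0$, this gives
$$\partial_{x_j}f(x^*,0)=2x_j^*-2S_j+2S_{j+1}=0.$$
The $y$-gradient also vanishes. Hence $\theta^*=(x^*,0)$, and (5) is an instance for every admissible choice of weights.

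**The block $y$.** At each $y^{(t)}$, $t\in[T]$, the second factor of $\chi$ has zero gradient. By induction and (3), the $y$-block of $\theta^{t-1}$ is $y^{(t)}$, and that of $u_t$ is $b_{i_t}$. Write $x^{(t)}$ for the $x$-block of $\theta^{t-1}$. The $x$-block of $u_t$ is
$$u_t^x=-\nabla_x(\chi\Phi_{i_t})(x^{(t)},y^{(t)}),\qquad\|u_t^x\|\le\rho.$$

**Choosing the weights.** We run the method in stages $j=0,\dots,k-1$. At the start of stage $j$, the weights of all earlier links are fixed. Call a round $t$ of this stage *active* if
$$\chi(x^{(t)},y^{(t)})>0\quad\text{and}\quad x_j^{(t)}>1.$$
In an active round, set $\sigma_{i_tj}=0$. End the stage after the round in which $\lfloor n/2\rfloor$ distinct clients have received weight zero. Give the other clients the positive weight. If time $T$ is reached first, complete all weights in any admissible way.

We claim that, throughout stage $j$, both $x^{(t)}$ and $u_t^x$ are supported on the first $j$ coordinates, and $u_t^x$ depends only on weights already fixed. The claim for $x^{(t)}$ follows from (3) and the claim for earlier inputs. For $u_t^x$, consider the links in turn.

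- Links after $j$ have argument zero, so their values and gradients vanish.
- Link $j$ has weight zero in an active round. In any other round, either $x_j^{(t)}\le1$, so that $\psi=\psi'=0$, or $\chi=0$, so that also $\nabla\chi=0$.
- Earlier links involve only the first $j$ coordinates, and $\nabla_x\chi$ is a multiple of $x^{(t)}$.

This proves the claim. In particular, the simulated run is the true run on the final instance.

If stage $k-1$ has not ended by time $T$, the $k$-th coordinate of the output is zero. Then $\Delta(\theta^T)\ge\frac12(x_k^*)^2=\frac12>\varepsilon$, a contradiction. So all stages end. For $1\le j\le k-1=MQ$, let $\mathcal A_j$ be the set of active rounds of stage $j$.

**Property 1.** We have $|\mathcal A_j|\ge\lfloor n/2\rfloor\ge n/3\ge N/6$.

**Property 2.** In an active round, $\|y^{(t)}\|\le\nu\rho\le(T+1)\rho$. For $1\le a<n$,
$$\sum_{l=1}^ny_l^{(t)}e^{2\pi\mathrm i al/n}=\frac G2\hat w_t(a/n).$$
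By Cauchy–Schwarz and (6), $\lambda_n(w_t)\le4\sqrt N(T+1)\rho\,e^{-\ell_G/2}\le e^{-\ell_G/4}$.

**Property 3.** Let $t_l\in\mathcal A_{j+l}$ for $l\in[M]$, and put $r=\sum_lc_lw_{t_l}$. By (3),
$$\Big\|\sum_lc_lx^{(t_l)}\Big\|=\Big\|\sum_sr(s)u_s^x\Big\|\le\rho\|r\|_1.$$
Coordinate $j+l$ of $x^{(t_{l'})}$ is zero for $l'<l$, exceeds one for $l'=l$, and has modulus at most $2\rho$ for $l'>l$. Hence
$$|c_l|\le\rho\|r\|_1+2\rho\sum_{l'>l}|c_{l'}|.$$
Backward induction and (6) give
$$\|\mathbf c\|_1\le\rho\|r\|_1\sum_{l=0}^{M-1}(1+2\rho)^l\le(3\rho)^M\|r\|_1\le e^{\ell_G/40}\|r\|_1.\qquad∎$$

#### 2) Proof of Theorem III.6

Choose $H=O(\ell_G)$ so that $\xi=2^{-H}G$ satisfies $\xi^2\le\mu\varepsilon/(16\kappa)$. Take a window $\pi$ of order $H$, and divide time into blocks of its length $W=O(N\min\{\ell_G,N\})$.

Within a block, hold the model $\theta$ fixed until the final update. At position $s$ of the block, update the buffer as in (2) with
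$$\beta=1-\frac{\pi(s)}{\pi(0)+\dots+\pi(s)}\in[0,1).$$
At the end of the block, the buffer is the $\pi$-weighted average of that block's gradients. Call it $\tilde g$. By Lemma A.2, $\|\tilde g-\nabla f(\theta)\|\le\xi$.

**One buffer.** End each block with $\theta\leftarrow\theta-\tilde g/L$. The exact gradient step contracts distances by $1-1/\kappa$. After $j$ blocks, $\|\theta-\theta^*\|\le e^{-j/\kappa}\|\theta^*\|+\xi/\mu$, so
$$\Delta(\theta)\le Le^{-2j/\kappa}\|\theta^*\|^2+\varepsilon/16.$$
Thus $O(\kappa\ell_D)$ blocks suffice.

**Two buffers.** Let $\tau=\kappa^{-1/2}$. Starting from $x=v=0$, perform one step of Nesterov's method per block:
$$\theta=\frac{x+\tau v}{1+\tau},\qquad x^+=\theta-\frac{\tilde g}L,\qquad v^+=(1-\tau)v+\tau\theta-\frac\tau\mu\tilde g.$$
Since $x$ is a linear combination of $\theta$ and $v$, the only buffers are $v$ and the gradient average.

Put $V=\Delta(x)+\frac\mu2\|v-\theta^*\|^2$. First suppose $\tilde g=g:=\nabla f(\theta)$, and let $\bar v=(1-\tau)v+\tau\theta$. Then
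$$\tau(\bar v-\theta^*)=(1-\tau)(\theta-x)+\tau(\theta-\theta^*).$$
Use $\Delta(x^+)\le\Delta(\theta)-\|g\|^2/(2L)$ and expand $\|v^+-\theta^*\|^2$. The terms in $\|g\|^2$ cancel, leaving
$$V^+\le\Delta(\theta)+(1-\tau)\langle g,x-\theta\rangle+\tau\langle g,\theta^*-\theta\rangle+\frac\mu2\|\bar v-\theta^*\|^2\le(1-\tau)V.$$
The last step uses strong convexity of $f$ and convexity of the squared norm.

Since $\|\nabla f\|^2\le2L\Delta$, the function $\sqrt\Delta$ is $\sqrt{L/2}$-Lipschitz. A gradient error of norm $\xi$ moves $x^+$ by $\xi/L$ and $v^+$ by $\tau\xi/\mu$. It therefore changes $\sqrt{V^+}$ by at most $\xi/\sqrt L$. After $j$ blocks,
$$\sqrt V\le e^{-\tau j/2}\sqrt L\,\|\theta^*\|+2\xi/\sqrt\mu.$$
Finally,
$$\Delta(\theta)\le\max\{\Delta(x),\Delta(v)\}\le\kappa V\le2\kappa Le^{-\tau j}\|\theta^*\|^2+\varepsilon/2.$$
Thus $O(\sqrt\kappa\,\ell_D)$ blocks suffice.

If $\theta^*=0$, both methods have error at most $\varepsilon\le\sqrt{\varepsilon G^2/\mu}$ at all times. Hence they are steady. ∎

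#### 3) Proofs of Theorems III.7 and III.8

We may assume $T\le N\sqrt\kappa\,\ell_D\ell_G$, since otherwise both bounds hold. Lemma III.5 applies and gives $T\ge MQN/6\ge QN/3$. Put $K=\lceil2T/(QN)\rceil$, so that $K\le5T/(QN)$. By (H), $Q\ge\sqrt\kappa\,\ell_D/(2000M^2)$. Therefore
$$T\ge\frac c{M^2}N\sqrt\kappa\,\ell_D\,K. \tag{8}$$
It remains to bound $K$ from below.

For each $n$, divide the sets of Lemma III.5 into $Q$ groups of $M$ consecutive sets. The groups occupy disjoint time intervals. So at least $Q/2$ of them each lie within $KN$ consecutive rounds. Call a tuple $t_1<\dots<t_M$ *good for $n$* if it takes one round from each set of such a group.

For a good tuple, let $r=\sum_lc_lw_{t_l}$ be the combination from Lemma III.4. It is supported on at most $KN$ consecutive rounds. Property 3 and (6) give
$$\|\hat r\|_\infty\ge\max_s|r(s)|\ge\|r\|_1/T\ge e^{-\ell_G/20}. \tag{9}$$

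**Steady methods.** For $n\in\mathcal N$ and $1\le a<n$, consider the scalar instance
$$f_i(\theta)=\theta^2-G\cos(2\pi ai/n+\phi)\,\theta.$$
It has $f(\theta)=\theta^2$ and $\theta^*=0$. By (3), a suitable $\phi$ gives $|\theta^{t-1}|=G|\hat w_t(a/n)|$. Steadiness therefore implies
$$\lambda_n(w_t)^2\le\sqrt\varepsilon/G=e^{-\ell_G/2}\qquad\text{for all }n\in\mathcal N,\ t\in[T].$$
Take any good tuple. Since $\|\mathbf c\|_1=1$, we get $\lambda_n(r)\le e^{-\ell_G/4}$ for all $n\in\mathcal N$. By (9) and Lemma A.1(a), either $K>N/2400$ or $CK\ge\ell_G/5$. With (8), this proves Theorem III.7.

**Arbitrary methods.** Each period has at least $(Q/2)(N/6)^M$ good tuples. The total number of increasing $M$-tuples in $[T]$ that lie within $KN$ consecutive rounds is at most
$$T(KN)^{M-1}\le(Q/2)(KN)^M.$$
Since $|\mathcal N|\ge N/2$, some tuple is good for every period in a set $\mathcal P$ with
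$$|\mathcal P|\ge pN,\qquad p=\tfrac12(6K)^{-M}.$$
The filters do not depend on the period. So the combination $r$ of this tuple satisfies (9) and, by Property 2, $\lambda_n(r)\le e^{-\ell_G/4}$ for all $n\in\mathcal P$.

If $pN<2(600K)^2$, then $N\le C6^MK^{M+2}$, and hence $K\ge cN^{1/(m+4)}$.

Otherwise Lemma A.1(b) gives $e^{\ell_G/5}\le(2K/p)^{CK}$, so $\ell_G\le CMK\log(6K)$. Either $K\ge\ell_G$, or $\log(6K)\le2\log\ell_G$. In both cases $K\ge c\ell_G/(M\log\ell_G)$.

With (8), this proves Theorem III.8. ∎

#### 4) Proof of Corollary III.9

Here $\ell_D=\ell_G=:\ell$. For the upper bound, apply Theorem III.6 with $\ell=c\sqrt R$, and keep the model fixed in any remaining rounds. For one buffer, use $\ell=c\kappa^{-1/4}\sqrt R$.

For the lower bound, take $\ell=A\sqrt{R\log R}$, with $A$ large in terms of $m$. Then (H) holds. Moreover, $\ell^2/\log\ell\ge AR$ and $\ell N^{1/(m+4)}\ge AR$. If some method had worst-case error at most $(G^2/\mu)e^{-\ell}$, Theorem III.8 would give $R\ge cAR/M^3$. This is false for large $A$. ∎

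#### 5) Proof of Theorem III.10

Let $k=2^h$ be the least power of two with $k\ge\kappa(\ell_D+\log\kappa)$. Put $\gamma=1-1/(2\kappa)$ and $E=\mu D/(2(h+1))$. Starting from $x_0=0$, take the steps $x_{j+1}=x_j-\tilde g_j/L$ for $0\le j<k$, and output $x_k$. The estimates $\tilde g_j$ are defined as follows.

Compute $\tilde g_0$ by averaging gradients at $x_0$ over a window of order $O(\ell_G)$, chosen so that its error is at most $E\gamma^k$.

For $j\ge1$, let $d_j$ be the largest power of two dividing $j$, and call $j'=j-d_j$ its *parent*. Set $\tilde g_j$ equal to $\tilde g_{j'}$ plus the average of
$$\nabla f_{i_t}(x_j)-\nabla f_{i_t}(x_{j'})$$
over a fresh window of order $H_j=\lceil\log_2(8\kappa(h+1)\gamma^{-2d_j})\rceil$. This uses two gradients per round.

We prove $\|x_j-\theta^*\|\le D\gamma^j$ by induction. Suppose it holds up to index $j$. For $1\le l\le j$, the differences averaged at step $l$ have norm at most $2LD\gamma^{l-d_l}$. By Lemma A.2, the error added at that step is at most
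$$2^{-H_l}\cdot4LD\gamma^{l-d_l}\le E\gamma^{l+d_l}.$$
The path from $j$ to $0$ through successive parents has at most $h$ nonzero indices $l$. Each is obtained by clearing low binary digits of $j$, so $l+d_l>j$. Consequently,
$$\|\tilde g_j-\nabla f(x_j)\|\le(h+1)E\gamma^j=\mu D\gamma^j/2,$$
$$\|x_{j+1}-\theta^*\|\le\Big(1-\frac1\kappa+\frac1{2\kappa}\Big)D\gamma^j=D\gamma^{j+1}.$$
This completes the induction, and $\Delta(x_k)\le\frac L2D^2e^{-k/\kappa}\le\varepsilon$.

Since $\sum_{1\le j<k}d_j=hk/2$ and $k\ge\kappa$, we have $\sum_j(H_j+1)=O(k\log k)$. The number of rounds is therefore $O(N(\ell_G+k\log k))$. The parent of $j+1$ lies on the path from $j$ to $0$, so only the $O(h)$ pairs $(x_l,\tilde g_l)$ on that path need to be stored. ∎

#### 6) Proof of Theorem III.11

On the stated family, every gradient in round $t$ equals $\mu\theta-b_{i_t}$ at its evaluation point $\theta$. By induction over the evaluations,
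$$\theta^T=\frac1\mu\sum_{s\le T}w(s)b_{i_s},$$
for a sequence $w$ independent of $n$ and of the $b_i$.

If $|\hat w(0)|<1/2$, take all $b_i=\mu D$. The error is $\frac\mu2D^2(1-\hat w(0))^2\ge\mu D^2/8$.

Otherwise, Lemma A.1(a) gives $n\in\mathcal N$ and $1\le a<n$ with $|\hat w(a/n)|\ge\frac12e^{-CK}$. Take $b_i=G\cos(2\pi ai/n+\phi)$, with $\phi$ chosen so that $|\theta^T|=(G/\mu)|\hat w(a/n)|$. This instance has $\theta^*=0$, and its error is at least $G^2e^{-2CK}/(8\mu)$. ∎
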